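# A Sharp Feasibility Margin for Dimension-free Integer Solution Pre-computation over Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiparametric mixed-integer convex program that has $N$ integer solutions and is feasible on the Euclidean ball of radius $R\ge1$ in $\mathbb R^p$. We seek a tree of linear tests that maps each parameter in the unit ball to a short list containing a feasible integer solution. If the feasible parameter sets have overlap $\kappa>0$, lists of length $\lceil N/\lfloor R^2\rfloor\rceil$ are achieved by a tree whose size depends on $N$, $R$ and $\kappa$, but not on $p$. This length is optimal. For fixed $N$ and $R$, any shorter list requires $e^{\Omega(p)}$ leaves for a second-order cone program whose overlap is positive and depends only on $R$. If $R>\sqrt N$ and the feasible parameter sets are closed, a tree of size independent of $p$ returns a single feasible solution even without overlap. The results concern storage and on-line evaluation, not off-line construction time.

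## I. Introduction

A hybrid model predictive controller solves a mixed-integer program at every sampling instant, with the plant state as its parameter [2]. Once the integer variables are fixed, a convex program remains. It is therefore attractive to decide off-line which integer solution to use in which state.

Explicit methods store such decisions in search trees [3] or simplicial partitions [4]. Malyuta, Açıkmeşe, Cacan and Bayard [1] bisect a parameter set $\Theta\subset\mathbb R^p$ until each simplex admits one feasible integer solution. They introduce the overlap $\kappa$ of the feasible parameter sets and report a depth of $\mathcal O(p^2\log\kappa^{-1})$, with a leaf count exponential in that depth. Their method is extended to suboptimal solutions in [5]. These bounds leave open whether the growth with $p$ can be removed.

Geometrically, the task is to select a member of a finite convex cover. Hoffman [6] showed that closed convex sets covering a polytope contain polytopes that still cover it. Explicit versions for two and three sets appear in [7], with a size that grows with the polytope. Dimension-free forms of classical convexity theorems are known [8], but their conclusions are approximate.

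The closest geometric work concerns Raja's covering index [9]. Kania and Maślany [10] proved that if $N$ closed convex sets cover the unit ball of an infinite-dimensional Hilbert space, then one of them contains finite-codimensional balls of every radius below $N^{-1/2}$, and that this constant is optimal. This provides one lower-dimensional region in one set. A controller needs boundedly many regions that together contain every state.

We show that the growth with $p$ is decided by the *margin* $R$, the factor by which feasibility extends beyond the ball of operating states. The tree may return a list of $L$ candidates to be tried on-line. Thus $L=1$ is the problem of [1], and $L=N$ is enumeration. Our main contribution is the exact threshold

$$L^*=\left\lceil \frac{N}{\lfloor R^2\rfloor}\right\rceil. \tag{1}$$

For any fixed positive overlap, length $L^*$ is attained with depth independent of $p$. For small fixed overlap, shorter lists need exponentially many leaves in the worst case, and exponentially many bits in any data structure. The hypotheses of [1] correspond to $R=1$, where even ruling out one integer solution is exponentially expensive.

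Our second contribution is a dimension-free counterpart of Hoffman's theorem. For closed feasible sets and $R\ge(1+\epsilon)\sqrt N$, a tree of depth polynomial in $N$ and $1/\epsilon$ returns an exactly feasible solution with no overlap assumption. The factor $\sqrt N$ cannot be reduced. Both contributions are aimed at systems with many states and comparatively few integer solutions.

Section II fixes the model and Section III develops the constructions. Section IV proves the upper bounds and the storage lower bound. Section V gives an explicit hard program, and Sections VI and VII close with open questions and a summary.

## II. Problem Formulation

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{co}$ denotes the convex hull. For a linear subspace $\mathcal E$, put $\mathbb B_{\mathcal E}^\perp\triangleq\mathbb B\cap\mathcal E^\perp$. We call $y+s\mathbb B_{\mathcal E}^\perp$ a *disc* of codimension $\dim\mathcal E$. For $y\in\mathbb B$, put $s_y\triangleq\sqrt{1-\|y\|^2}$.

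As in [1], consider

$$\min_{x,\delta} f(\theta,x,\delta)\quad\text{s.t.}\quad g(\theta,x,\delta)=0,\quad h(\theta,x,\delta)\in\mathcal K,\quad\delta\in\{0,1\}^m. \tag{P}$$

Here $\theta\in\mathbb R^p$, $\mathcal K$ is a convex cone, and $g,h$ are affine in $(\theta,x)$ and arbitrary in the *commutation* $\delta$. Number the commutations that are feasible somewhere by $1,\dots,N$. The set $\Theta_i^*$ of parameters at which commutation $i$ is feasible is a projection of a convex set, and so is convex. Conversely, any $N$ nonempty sets defined by linear or second-order cone constraints arise in this way.

**Definition 1.** The program has *margin* $R\ge1$ if the sets $\Theta_i^*$ cover $R\mathbb B$. It also has *overlap* $\kappa$ if for each $\theta\in R\mathbb B$ some $\Theta_i^*$ contains $(\theta+\kappa\mathbb B)\cap R\mathbb B$.

The second condition says that the overlap of [1], measured on $R\mathbb B$, is at least $\kappa$. Throughout, $k\triangleq\lfloor R^2\rfloor$.

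**Definition 2.** An *$L$-list map* assigns to each $\theta\in\mathbb B$ at most $L$ commutations, at least one of which is feasible at $\theta$.

**Definition 3.** A *tree* is a finite binary tree in which each inner node tests $\ell(\theta)\ge0$ for an affine function $\ell$. The *cell* of a leaf is the convex set of all $\theta\in\mathbb R^p$ that reach it.

Each bisection in [1] is such a test. A tree of depth $d$ has at most $2^d$ leaves and is evaluated in $\mathcal O(dp)$ arithmetic operations.

## III. Candidate List Computation

The idea is to place $\theta$ near a large disc of small codimension on which the answer is known. Only the directions normal to that disc have to be measured. The disc depends on its center $y$, however, and a suitable center is not known in advance. Algorithm 1 finds one by the progress argument familiar from the perceptron.

Fix $0<\eta\le1$ and an integer $D\ge1$. Suppose that for every $y\in\mathbb B$ we have a tree $T_y$ of depth at most $D$, each leaf of which carries a subspace of dimension at most $D$.

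**Algorithm 1** (localization of $\theta\in\mathbb B$).

1. Set $c\gets0$.
2. Let $y$ be the least-norm point of $c+\frac\eta2\mathbb B$. Run $T_y$ on $\theta$. Let $\mathcal E$ be spanned by $c$ and the subspace at the leaf reached.
3. In orthonormal coordinates on $\mathcal E$, find the grid cube $\mathcal Q$ of side $\eta/(4\sqrt{D+1})$ containing the projection $q$ of $\theta$ onto $\mathcal E$. Let $c'$ be its center.
4. If $\|c'-c\|\le3\eta/8$, stop. Otherwise replace $c$ by the point of $\mathbb B$ nearest to $c'$ and go to line 2.

**Lemma 1.** Algorithm 1 is realized by a tree of depth $\mathcal O(D\eta^{-2}\log(2/\eta))$. When it stops,

$$\theta=q+z,\qquad q\in\mathcal Q\subseteq y+\eta\mathbb B,\qquad z\in s_y\mathbb B_{\mathcal E}^\perp. \tag{2}$$

*Proof.* Every point of $\mathcal Q$ is within $\eta/8$ of $c'$. On stopping, therefore, $\mathcal Q\subseteq c+\frac\eta2\mathbb B\subseteq y+\eta\mathbb B$. The first inclusion gives $\|q\|\ge\|y\|$, so $\|z\|\le s_y$.

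If the algorithm does not stop, then $\|q-c\|\ge\eta/4$. Since $c,c'\in\mathcal E$,

$$\|\theta-c\|^2-\|\theta-c'\|^2=\|q-c\|^2-\|q-c'\|^2\ge3\eta^2/64.$$

Projecting $c'$ onto $\mathbb B$ does not increase its distance to $\theta$. Initially $\|\theta-c\|\le1$, so there are $\mathcal O(\eta^{-2})$ rounds.

In line 3, doubling followed by bisection locates a coordinate $q_j$ with $\mathcal O(\log(2+4\sqrt{D+1}\,|q_j|/\eta))$ tests. There are at most $D+1$ coordinates and $\sum_j|q_j|\le\sqrt{D+1}$. By concavity of the logarithm, a round takes $\mathcal O(D\log(2/\eta))$ tests. Nodes reached by no point of $\mathbb B$ are made leaves. ∎

The next lemma supplies approximate discs for groups of sets.

**Lemma 2.** Let convex sets $\mathcal C_1,\dots,\mathcal C_N$ cover $\sqrt k\,\mathbb B$, and split their indices into groups $G_1,\dots,G_k$. Let $y\in\mathbb B$, $\tau>0$ and $T=\lfloor N/\tau^2\rfloor+1$. There are an index $j$ and a subspace $\mathcal E$ with $\dim\mathcal E\le kT$ such that every point of $y+s_y\mathbb B_{\mathcal E}^\perp$ is at distance at most $\tau$ from $\bigcup_{i\in G_j}\mathcal C_i$.

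*Proof.* Suppose not. We can then choose, one after another, vectors $z_{jt}$ for $j\le k$ and $t\le T$ with the following properties. They have norm at most $s_y$, they are orthogonal to $y$ and to each other, and $y+z_{jt}$ is at distance more than $\tau$ from each $\mathcal C_i$ with $i\in G_j$. By separation, there are unit vectors $u_{it}$ with

$$u_{it}^\top(y+z_{jt})>\tau+\sup_{x\in\mathcal C_i}u_{it}^\top x\qquad(i\in G_j). \tag{3}$$

Put $\bar z_j=\frac1T\sum_tz_{jt}$. Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,T\}$, and set

$$v=y+\sum_{j=1}^k(z_{jt_j}-\bar z_j).$$

Orthogonality gives $\|z_{jt}-\bar z_j\|^2\le(1-1/T)s_y^2$, and hence $\|v\|^2\le\|y\|^2+ks_y^2\le k$.

For $i\in G_j$, let $\xi_i=u_{it_j}^\top(v-y-z_{jt_j})$. Condition on $t_j$ and write $u=u_{it_j}$. Then $\xi_i$ equals $-u^\top\bar z_j$ plus independent centered terms from the other groups. By Bessel's inequality,

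$$\mathbb E[\xi_i^2\mid t_j]\le\frac1T\sum_{j',t}(u^\top z_{j't})^2\le\frac1T.$$

Thus $\mathbb E\sum_i\xi_i^2\le N/T<\tau^2$, and for some outcome every $|\xi_i|<\tau$. By (3), this $v$ lies in no $\mathcal C_i$, a contradiction. ∎

Without overlap, the disc must lie exactly inside a set. The following is a finite-dimensional form of the estimate in [10], with a prescribed center and a bounded codimension. It uses Auerbach's maximal-volume argument.

**Lemma 3.** Let closed convex sets $\mathcal C_1,\dots,\mathcal C_N$ cover $R\mathbb B$. Let $\|x\|<R$ and let $M\ge2$ be an integer. Some $\mathcal C_i$ contains a disc centered at $x$, of codimension at most $N(M+1)$ and radius

$$(1-1/M)\sqrt{(R^2-\|x\|^2)/N}.$$

*Proof.* Let $I=\{i:x\in\mathcal C_i\}$ and $r=\sqrt{R^2-\|x\|^2}$. For each $i\notin I$, take the normal of a hyperplane through $x$ that misses $\mathcal C_i$. Let $\mathcal H$ be the orthogonal complement of these normals and of $x$. It has codimension at most $N$. The sets

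$$\mathcal B_i=(\mathcal C_i-x)\cap\mathcal H\cap r\mathbb B,\qquad i\in I,$$

contain $0$ and cover $\mathcal H\cap r\mathbb B$. If $\dim\mathcal H<M|I|$, then $p\le N(M+1)$ and the disc $\{x\}$ of codimension $p$ suffices. Otherwise we work inside $\mathcal H$.

Let $\mathcal A_i$ be the closed $\tau$-neighborhood of $\mathcal B_i$, where $\tau>0$. Its polar $\mathcal A_i^\circ$ is compact with nonempty interior. Choose $u_{ia}\in\mathcal A_i^\circ$, for $i\in I$ and $a\le M$, to maximize the $M|I|$-dimensional volume of their parallelepiped. This volume is positive. Let $v_{ia}$ be the dual basis in their span, and let $\mathcal W_{ia}$ be the span of all chosen vectors except $u_{ia}$.

The distance from $u_{ia}$ to $\mathcal W_{ia}$ is $1/\|v_{ia}\|$. By maximality, no point of $\mathcal A_i^\circ$ is farther from $\mathcal W_{ia}$. The bipolar theorem gives

$$\{z\in\mathcal H:z\perp\mathcal W_{ia},\ \|z\|\le\|v_{ia}\|\}\subseteq\mathcal A_i. \tag{4}$$

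Put $\bar v_i=\frac1M\sum_av_{ia}$, draw the indices $a_i$ independently and uniformly, and let

$$v=\frac M{M-1}\sum_{i\in I}(v_{ia_i}-\bar v_i).$$

Then $u_{ia_i}^\top v=1$ for each $i\in I$, whereas $u_{ia_i}^\top b<1$ for $b\in\mathcal B_i$. So $v$ lies in no $\mathcal B_i$, which forces $\|v\|>r$. The summands are independent and centered, so

$$r^2<\mathbb E\|v\|^2\le\Big(\frac M{M-1}\Big)^2N\max_{i,a}\|v_{ia}\|^2.$$

Hence one of the discs (4) has at least the required radius. Its codimension in $\mathbb R^p$ is at most $N+NM$. Finally, let $\tau\to0$ along a sequence on which $i$ is constant and the subspaces converge. The limiting disc lies in $\mathcal B_i$. ∎

The last tool writes a point as a convex combination in which most of the weight falls on a few stored points. Its second part is an algorithmic form of Hoffman's theorem [6].

**Lemma 4.** Let $\mathcal C_1,\dots,\mathcal C_N$ be compact convex sets.

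(a) Suppose that they cover $y+r\mathbb B$, and let $0<\lambda<1$. There is a tree of depth $\mathcal O(N^2)$ in which each leaf carries an index set $I$ and a set $\mathcal X\subseteq\bigcap_{i\in I}\mathcal C_i$ of at most $N+1$ points. Every $\theta\in y+\lambda r\mathbb B$ reaching that leaf satisfies

$$\theta\in(1-\lambda)\operatorname{co}\mathcal X+\lambda\mathcal C_i\quad\text{for some }i\in I.$$

(b) Suppose that they cover a polytope $\mathcal P_0$ defined by $F$ inequalities. A tree of depth $\mathcal O((N+F)^2)$ returns, for each $\theta\in\mathcal P_0$, an index $i$ with $\theta\in\mathcal C_i$.

*Proof.* In case (a), translate so that $y=0$ and put $\mathcal P_0=\mathbb R^p$, $F=0$. In case (b), put $\lambda=0$. We maintain a polyhedron $\mathcal P$ as a list of affine constraints of the form $\phi\ge0$ or $\phi=0$.

**Algorithm 2.** Start with $I=\{i:\mathcal C_i\ne\emptyset\}$, $\mathcal P=\mathcal P_0$, $\mathcal X=\emptyset$ and $(w,\mu)=(\theta,1)$. Write $v=w/\mu$.

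1. If $\mathcal P\cap\bigcap_{i\in I}\mathcal C_i$ is empty, put $\mathcal S=\mathcal P$. Otherwise let $a$ be its least-norm point. Put $\mathcal S=\{x\in\mathcal P:a^\top x\le\|a\|^2/2\}$ if $a\ne0$, and $\mathcal S=\emptyset$ if $a=0$.
2. Choose affine functions $\ell_i$, $i\in I$, with $\ell_i<0$ on $\mathcal C_i$ and $\sum_i\ell_i\ge0$ on $\mathcal S$.
3. If some $\ell_i(v)\ge0$, remove that $i$ from $I$, add the constraint $\ell_i\ge0$ to $\mathcal P$, and go to line 1.
4. Let $t$ be the minimum of $\mu-\lambda$ and the ratios $\mu\phi(v)/\phi(a)$, over the inequalities of $\mathcal P$ with $\phi(a)>0$. Add $a$ to $\mathcal X$ and replace $(w,\mu)$ by $(w-ta,\mu-t)$.
5. If $\mu=\lambda$, stop. Otherwise turn an inequality attaining the minimum into an equality and go to line 1.

We first justify line 2. The set $\mathcal S$ is closed and convex, and it misses $\bigcap_{i\in I}\mathcal C_i$. Strictly separating the compact product $\prod_{i\in I}\mathcal C_i$ from $\{(x,\dots,x):x\in\mathcal S\}$ gives vectors $b_i$ and a number $\gamma>0$ with

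$$\sum_ib_i^\top x\ge\gamma+\sum_i\max_{c\in\mathcal C_i}b_i^\top c\qquad(x\in\mathcal S).$$

Take $\ell_i(x)=b_i^\top x-\max_{c\in\mathcal C_i}b_i^\top c-\gamma/|I|$.

The updates preserve the following facts:

- $v\in\mathcal P$ whenever $\mu>0$, by the ratio test in line 4.
- $\mathcal P\cap\mathcal C_i=\emptyset$ for $i\notin I$, and $\mathcal X\subseteq\mathcal C_i$ for $i\in I$.
- $\theta-w$ is a nonnegative combination of $\mathcal X$ with total weight $1-\mu$.

Line 4 is reached only if $v\notin\mathcal S$. In that case $a$ exists and $a^\top v\ge\|a\|^2/2$, so

$$\|w-ta\|^2\le\|w\|^2-t(\mu-t)\|a\|^2\le\|w\|^2.$$

In case (a) it follows that $\|v\|\le\|\theta\|/\lambda\le r$. In case (b) we have $v\in\mathcal P_0$. Either way, $v$ lies in some $\mathcal C_i$, necessarily with $i\in I$. In particular, $I$ never becomes empty.

At termination, these facts prove the inclusion in (a). In case (b), the final $w$ satisfies the homogeneous constraints of the bounded polytope $\mathcal P_0$, so $w=0$. Then $\theta\in\operatorname{co}\mathcal X$, and any $i\in I$ may be returned.

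There are at most $N$ removals and $N+F$ conversions to equalities. Given the earlier test outcomes, $I$, $\mathcal P$ and $\mathcal X$ are fixed, while $w$, $\mu$, $\mu\ell_i(v)$ and $\mu\phi(v)$ are affine in $\theta$. Each iteration therefore takes $\mathcal O(N+F)$ tests. Nodes reached by no admissible $\theta$ are made leaves. ∎

## IV. Properties

### A. Complexity with Positive Overlap

**Theorem 1.** If (P) has margin $R$ and overlap $\kappa\in(0,1]$, then an $L^*$-list map is computed by a tree of depth $\mathcal O(kN\kappa^{-4}\log(2/\kappa))$. The implied constant is absolute.

*Proof.* If $k=1$, return all commutations. Otherwise put $\beta=1-\kappa/\sqrt k$ and

$$\mathcal C_i=\{x:\beta x+\kappa\mathbb B\subseteq\Theta_i^*\}.$$

These sets are convex. They cover $\sqrt k\,\mathbb B$, because $\beta x+\kappa\mathbb B\subseteq R\mathbb B$ whenever $\|x\|\le\sqrt k$.

Split the commutations into $k$ groups of size at most $L^*$, and put $\tau=\eta=\kappa/8$. For each $y\in\mathbb B$, Lemma 2 gives a group and a subspace of dimension at most $D=\mathcal O(kN/\kappa^2)$. Let $T_y$ be a single leaf carrying this subspace. Run Algorithm 1 and return the group belonging to the final $y$.

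By (2), $\theta$ is within $\kappa/8$ of the disc of Lemma 2. Hence $\operatorname{dist}(\theta,\mathcal C_i)\le\kappa/4$ for some $i$ in the group. Therefore

$$\operatorname{dist}(\theta,\beta\mathcal C_i)\le(1-\beta)\|\theta\|+\frac\kappa4\le\frac\kappa{\sqrt2}+\frac\kappa4<\kappa,$$

so $\theta\in\Theta_i^*$. Lemma 1 bounds the depth. ∎

For fixed $N$, $R$ and $\kappa$, evaluation thus takes $\mathcal O(p)$ operations. An $L^*$-list map can also be stored in $\mathcal O(p)$ bits. Indeed, the last estimate stays below $\kappa$ if $\theta$ is only within $\kappa/7$ of the disc. It therefore suffices to store the boundedly many discs to Hausdorff accuracy $\kappa/112$ and to select the nearest one. Each disc is specified by boundedly many vectors of $\mathbb B$, and a net of fixed accuracy in $\mathbb B$ has $e^{\mathcal O(p)}$ points.

For fixed $k\ge2$ and $\kappa\le1/4$, the linear dependence of the depth on $N$ is optimal.

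**Lemma 5.** There is a program with $p=N$ that has every margin and overlap $1/4$, and for which any tree computing an $L$-list map has depth $d\ge(N-L)/16$.

*Proof.* Take $\Theta_i^*=\{\theta:\theta_i\ge\theta_j-1/2\ \text{for all }j\}$. Choosing a largest coordinate shows that the overlap is at least $1/4$.

Let $\Pi$ be the orthogonal projector onto the span of the test gradients on the path of $\theta=0$. All of $\ker\Pi$ follows this path. For the standard basis vectors, $\sum_i\|\Pi e_i\|^2\le d$, so at least $N-16d$ indices have $\|\Pi e_i\|<1/4$.

For such an index, the point $e_i-\Pi e_i\in\mathbb B\cap\ker\Pi$ has coordinate $i$ above $15/16$ and all others below $1/4$. Only commutation $i$ is feasible there, so $i$ must be in the list at this leaf. ∎

### B. Complexity without Overlap

**Theorem 2.** Let $0<\epsilon\le1$. If the sets $\Theta_i^*$ are closed and (P) has margin $R=(1+\epsilon)\sqrt N$, then a $1$-list map is computed by a tree of depth $\mathcal O(N^6\epsilon^{-7})$. The implied constant is absolute.

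*Proof.* Put $\lambda=\epsilon/10$, $r=\epsilon/2$, $M=\lceil1/\lambda\rceil$ and $\nu=N(M+1)$.

*Step 1: a convex cover by disc centers.* Averaging discs can increase their codimension, so we replace codimension by a trace. Fix $y\in\mathbb B$ and put $\rho=s_y/(1-\lambda)^2$. Let $\mathcal A_i$ consist of those $x\in y+r\mathbb B$ for which some symmetric matrix $U$ satisfies

$$0\preceq U\preceq I_p,\qquad\operatorname{tr}U\le\nu,\qquad x+\rho(I_p-U)\mathbb B\subseteq\Theta_i^*. \tag{5}$$

The admissible pairs $(x,U)$ form a compact convex set. Thus $\mathcal A_i$ is a compact convex subset of $\Theta_i^*$.

The sets $\mathcal A_i$ cover $y+r\mathbb B$. To see this, take $x$ in that ball. The triangle inequality in the plane gives

$$\|x\|^2+(s_y+r)^2\le(1+\sqrt2\,r)^2\le(1+\epsilon)^2,$$

so $(R^2-\|x\|^2)/N\ge(s_y+r)^2$. Lemma 3 provides a disc at $x$ of codimension at most $\nu$ and radius at least $(1-\lambda)(1+r)s_y$. This radius is at least $\rho$, because

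$$(1-\lambda)^3(1+r)\ge(1-0.3\epsilon)(1+0.5\epsilon)\ge1.$$

The orthogonal projector onto the normal space of the disc then satisfies (5).

Conversely, let $(x,U)$ satisfy (5). Call an eigenvector of $U$ *exceptional* if its eigenvalue exceeds $\lambda$. These vectors span at most $\nu/\lambda$ dimensions. On their orthogonal complement, $I_p-U$ has an inverse of norm at most $1/(1-\lambda)$. Hence every subspace $\mathcal E$ containing them satisfies

$$x+\frac{s_y}{1-\lambda}\mathbb B_{\mathcal E}^\perp\subseteq\Theta_i^*. \tag{6}$$

*Step 2: localization.* Let $T_y$ be the tree of Lemma 4(a) for the sets $\mathcal A_i$. At a leaf with data $(I,\mathcal X)$, fix a matrix $U$ in (5) for every pair $(a,i)\in\mathcal X\times I$. Attach to the leaf the span of the exceptional eigenvectors of these matrices and of the test gradients on its path. Both the depth of $T_y$ and the dimension of this span are bounded by

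$$D=\mathcal O(N^2+N^2\nu/\lambda)=\mathcal O(N^3\epsilon^{-2}).$$

Run Algorithm 1 with $\eta=\lambda r$. It ends with $y$, $\mathcal E$, $\mathcal Q$ and a leaf of $T_y$. Let $\mathcal Z$ be the cell of that leaf. In the decomposition (2), $z$ is orthogonal to the gradients defining $\mathcal Z$. Since $\theta\in\mathcal Z$, we get $q\in\mathcal Z\cap\mathcal Q$.

*Step 3: reduction to $\mathcal E$.* Define the compact convex sets

$$\mathcal C_i=\{x\in\mathcal Q:x+s_y\mathbb B_{\mathcal E}^\perp\subseteq\Theta_i^*\}.$$

We claim that they cover $\mathcal Z\cap\mathcal Q$. By Lemma 4(a), any $x\in\mathcal Z\cap\mathcal Q$ has the form

$$x=(1-\lambda)\sum_{a\in\mathcal X}\alpha_aa+\lambda v,$$

with convex weights $\alpha_a$ and $v\in\mathcal A_i$ for some $i\in I$. For every $z'\in s_y\mathbb B_{\mathcal E}^\perp$, (6) and convexity give

$$x+z'=(1-\lambda)\sum_a\alpha_a\Big(a+\frac{z'}{1-\lambda}\Big)+\lambda v\in\Theta_i^*.$$

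This proves the claim.

Being closed, the sets $\mathcal C_i$ also cover the closure of $\mathcal Z\cap\mathcal Q$. Since this set is nonempty, its closure is obtained by making its strict inequalities weak. The closure is therefore a polytope in $\mathcal E$ defined by $\mathcal O(D)$ inequalities.

Apply Lemma 4(b) to $q$, which is linear in $\theta$. After $\mathcal O(D^2)$ further tests we have an index $i$ with $q\in\mathcal C_i$, and so $\theta=q+z\in\Theta_i^*$. As $\eta=\epsilon^2/20$, the total depth is

$$\mathcal O\big(D\eta^{-2}\log(2/\eta)+D^2\big)=\mathcal O(N^6\epsilon^{-7}).\qquad∎$$

Closedness cannot be dropped for general convex sets. The cone of lexicographically nonnegative vectors and its negative cover $\mathbb R^p$. In a tree of depth less than $p$, the cell of the origin contains a diameter of $\mathbb B$, and neither cone contains one.

### C. Storage Lower Bound

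The condition $L<L^*$ is equivalent to $kL<N$. For both remaining lower bounds, put

$$\sigma=\frac R{\sqrt{k+1}}<1,\qquad\kappa_R=\frac{1-\sigma}3,\qquad J=\binom NL.$$

A *$B$-bit scheme* for a family of programs assigns a string of $B$ bits to each program. One fixed decoder, of unlimited running time, must compute the list from this string and $\theta$ alone.

**Theorem 3.** Let $1\le L<L^*$ and $M=\lfloor\exp(p\kappa_R^2/(4k^2))\rfloor$. There is a family of linearly constrained programs with $N$ commutations, margin $R$ and overlap $\kappa_R$ for which every $B$-bit scheme for $L$-list maps has $B\ge M/J$.

*Proof.* Write $\kappa=\kappa_R$. Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has $u_a^\top u_b>\kappa/k$ with probability at most $\exp(-p\kappa^2/(2k^2))$. By a union bound, we may fix the vectors so that no pair does.

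For each choice of $L$-element labels $S_1,\dots,S_M\subseteq\{1,\dots,N\}$, define a program by

$$\Theta_i^*=\{\theta:u_a^\top\theta\le1-\kappa\ \text{ whenever }i\in S_a\}.$$

Let $\theta\in R\mathbb B$. At most $k$ indices satisfy $u_a^\top\theta>1-2\kappa=\sigma+\kappa$. Otherwise, summing over $k+1$ of them would give

$$(k+1)(\sigma+\kappa)<R\sqrt{(k+1)(1+\kappa)}=(k+1)\sigma\sqrt{1+\kappa},$$

which is false. Since $kL<N$, some $i$ belongs to none of their labels, and then $\theta+\kappa\mathbb B\subseteq\Theta_i^*$. This establishes the margin and the overlap.

At $\theta_a=(1-\kappa/2)u_a$, every commutation in $S_a$ is infeasible. Fix a bit string and enlarge its list at each $\theta_a$ to exactly $L$ elements. The string is correct only if $S_a$ differs from that list for every $a$. It thus serves at most $(J-1)^M$ of the $J^M$ labelings. Hence $2^B\ge(1-1/J)^{-M}\ge e^{M/J}$. ∎

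### D. Choice of $\Theta$

The upper bounds apply to every operating set $\Theta\subseteq\mathbb B$. After an affine change of coordinates, $\mathbb B$ may be any ellipsoid containing $\Theta$, with margin and overlap measured in its norm.

Theorem 3 and Theorem 4 below use only parameters of norm at most $1-\kappa_R/8$. They therefore hold for every polytope $\Theta$ between $(1-\kappa_R/8)\mathbb B$ and $\mathbb B$. Taking $R=1$ and $N=2$ gives polytopic instances that satisfy the hypotheses of [1], have one binary variable and overlap above $0.09$, and require exponential storage.

## V. Illustrative Example

The programs in Theorem 3 have exponentially many constraints. For trees, a small explicit program gives the same threshold.

Let $1\le L<L^*$ and $p\ge J$. For each $L$-element set $S$ of commutations, reserve a separate block $\theta_S$ of $n=\lfloor p/J\rfloor$ coordinates, and put

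$$\Theta_i^*=\{\theta:\|\theta_S\|\le1-\kappa_R\ \text{ for all }S\ni i\}. \tag{7}$$

For $L=1$, this describes $N$ subsystems of which one must be left unpowered. A subsystem may be left unpowered only if its state is small enough.

**Theorem 4.** Program (7) has margin $R$ and overlap $\kappa_R$. Every tree computing an $L$-list map for it has at least $\frac12\exp(n\kappa_R^2/128)$ leaves.

*Proof.* Write $\kappa=\kappa_R$. A point $\theta\in R\mathbb B$ has at most $k$ blocks of norm above $\sigma$. Since $kL<N$, some $i$ belongs to none of the corresponding sets $S$. Then $\theta+\kappa\mathbb B\subseteq\Theta_i^*$, which establishes the margin and the overlap.

Suppose that a tree has fewer leaves than stated. Apply it to $(1-\kappa/2)G/\sqrt n$, where $G$ is standard Gaussian in $\mathbb R^p$. This input may lie outside $\mathbb B$, but it still reaches a leaf. Some leaf has probability

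$$\omega>2\exp(-n\kappa^2/128).$$

Choose an $L$-element set $S$ containing its list. We will find a point of $\mathbb B$ in this cell at which all of $S$ is infeasible.

Write $G=(G_1,G_2)$, where $G_1$ is the block $S$. Let $\psi(w)$ be the probability of reaching the leaf when $G_2$ is fixed at $w$. Marginals of log-concave functions are log-concave [11], and the cell is convex, so $\psi$ is log-concave.

Let $W$ have the law of $G_2$ conditioned on reaching the leaf, and put $b=\mathbb EW$. The density of $W$ relative to the Gaussian measure is $\psi/\omega$. Jensen's inequality and the nonnegativity of relative entropy give

$$\log\psi(b)\ge\mathbb E\log\psi(W)\ge\log\omega.$$

Moreover, $e^{\|b\|^2}\le\mathbb Ee^{b^\top W}\le e^{\|b\|^2/2}/\omega$. Hence $\|b\|^2\le2\log(1/\omega)<n\kappa^2/64$.

For $0<t<1$, the chi-squared tail bound [12, Example 2.11] states that

$$\Pr\big(\big|\|G_1\|^2/n-1\big|\ge t\big)\le2e^{-nt^2/8}.$$

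At $t=\kappa/4$, the right side is less than $\psi(b)$. So there is a vector $g_1$ with $\big|\|g_1\|/\sqrt n-1\big|<\kappa/4$ such that $\theta=(1-\kappa/2)(g_1,b)/\sqrt n$ reaches the leaf. This point satisfies

$$1-\kappa<\|\theta_S\|<1-\kappa/4,\qquad\|\theta\|<1-\kappa/8.$$

It lies in $\mathbb B$, yet no commutation in its list is feasible, a contradiction. ∎

**Corollary 1.** Fix $N\ge2$, $R\ge1$, $L\ge1$ and $0<\kappa\le\kappa_R$. Consider the number of leaves needed for an $L$-list map, in the worst case over programs with $N$ commutations, margin $R$ and overlap $\kappa$. As $p\to\infty$, this number stays bounded if $L\ge\lceil N/\lfloor R^2\rfloor\rceil$. Otherwise it lies between $e^{c_1p}$ and $e^{c_2p}$ for large $p$, with constants $c_1,c_2>0$ independent of $p$.

*Proof.* Theorem 1 gives boundedness and Theorem 4 gives the exponential lower bound. For the exponential upper bound, apply line 3 of Algorithm 1 with $\mathcal E=\mathbb R^p$, $D=p$ and $\eta=\kappa$. It locates $\theta$ in a cube of diameter less than $\kappa$ with $\mathcal O(p\log(2/\kappa))$ tests. By the overlap condition, one commutation serves the part of that cube in $\mathbb B$. ∎

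## VI. Future Work

We have not bounded the off-line cost of finding the subspaces in Lemmas 2 and 3, and the exponents in Theorem 2 are unlikely to be optimal. We do not know whether overlap can be dispensed with at $R=\sqrt N$ exactly, or for lists of length $L^*$ when $1<L^*<N$. It would also be useful to determine the threshold when the margin is measured by dilating a box.

## VII. Conclusion

Positive overlap alone does not prevent exponential growth of a feasible integer solution map with the state dimension. On a Euclidean ball, a feasibility margin does. For small fixed overlap, a tree of dimension-independent size can reduce $N$ candidates to $\lceil N/\lfloor R^2\rfloor\rceil$, and in the worst case to no fewer. For closed feasible sets and $R>\sqrt N$, it can return a single feasible candidate without any overlap.
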